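# A Short Convergence Proof for the Ant Colony Algorithm S-ACO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutjahr's algorithm S-ACO minimizes an expected value over a finite set by combining Ant Colony Optimization with Monte-Carlo sampling. He showed that it converges with probability one if the optimal walk is unique and has positive attractiveness, the sampling errors are independent and normal, the lower pheromone bound is asymptotic to $c/\log n$, and the sample size grows at least linearly in the round number $n$. We give a short, self-contained proof of the whole theorem under the same conditions. Its core is a single union bound. With the other conditions unchanged, the argument also shows that a sample size growing faster than $\log n$ suffices, and that growth faster than $\log\log n$ suffices for convergence in probability.

**Keywords.** Ant colony optimization, convergence proofs, Monte-Carlo sampling, stochastic combinatorial optimization.

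## 1 Introduction

When the cost of a schedule or a route depends on chance, its expected value is often accessible only through simulation. A search algorithm then faces two risks: it may fail to generate the best solution, and it may discard that solution after a misleading sample. A convergence proof has to control both.

*Ant Colony Optimization* (ACO) goes back to Dorigo, Maniezzo and Colorni [3]. For deterministic problems, convergence results were obtained by Gutjahr [4], [5] and by Stützle and Dorigo [10]. In [6], Gutjahr introduced the algorithm S-ACO for stochastic problems. Under the conditions recalled in Section 5, he proved that the stored solution, the pheromone and the walks of the ants all concentrate on the optimum. Convergence under noise has also been studied for random search (Devroye [2], Homem-de-Mello [9]), Variable Neighborhood Search (Gutjahr, Katzensteiner and Reiter [7]) and evolutionary policy iteration (Hannah and Powell [8]). Bianchi et al. [1] survey the field.

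The proof in [6] uses five lemmas. One infinite product shows that the optimum is generated infinitely often, and a second bounds the probability that it survives all later comparisons. The two are joined by decomposing according to the first late round in which all ants traverse the optimum. For blind random search, Zhou and Jiang [12] and Zhou and Spall [13] establish the corresponding facts by the two Borel–Cantelli lemmas. Their candidates are independent, so a transfer to S-ACO would call for a conditional form of the second lemma.

The aim of this paper is to obtain the theorem of [6] without these intermediate results. If a suboptimal solution is stored in round $2n$ or later, then either the optimum was missed in $n$ consecutive rounds, or it lost a comparison in round $n$ or later. Both probabilities tend to zero, and this already gives convergence with probability one. A single contraction inequality then treats the pheromone on all arcs at once, whether or not the lower bound is active.

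The ingredients are not new. Our two one-round estimates are versions of inequality (8) and Lemma 2 of [6], and are proved here from scratch. The last step, from the pheromone to the ants, also follows [6], and the pheromone is bounded from above as in [10]. Estimates over a fixed block of rounds are a standard device, which appears, e.g., in the rate analysis of [13]. Our contribution is the shorter route to the theorem.

## 2 Stochastic Combinatorial Optimization Problems

Let $S$ be a finite set, and let $f(x,\omega)$ be the cost of $x\in S$ in a random scenario $\omega$. The problem is

$$\text{minimize } F(x)=\mathbb E(f(x,\omega)) \quad\text{over } x\in S. \tag{1}$$

The algorithm estimates $F(x)$ from $N$ independent scenarios by the *sample estimate*

$$\frac1N\sum_{\nu=1}^N f(x,\omega_\nu). \tag{2}$$

## 3 Ant Colony Optimization

As in [4], solutions are encoded as walks in a finite directed *construction graph* with $m$ arcs and a start node. A walk never revisits a node, and further rules may declare a continuation infeasible. It ends when no feasible continuation is left. We identify $S$ with the set of completed walks and write $L(x)\ge1$ for the number of arcs of $x$.

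In round $n$, each arc $(k,l)$ carries a *pheromone value* $\tau_{kl}(n)$. An ant whose partial walk $u$ ends in $k$ takes the feasible arc $(k,l)$ with probability

$$p_{kl}(n,u)=\frac{\tau_{kl}(n)\,\eta_{kl}(u)}{\sum_{(k,r)\text{ feasible}}\tau_{kr}(n)\,\eta_{kr}(u)}. \tag{3}$$

The *attractiveness values* $\eta_{kl}(u)\ge0$ are given, and it is understood that the denominators in (3) do not vanish.

## 4 The Algorithm for Stochastic Problems

The parameters of S-ACO are the number $s$ of ants, an evaporation factor $\rho\in(0,1]$, sample sizes $N_n$, and lower pheromone bounds $\tau_{\min}(n)$. Such bounds were introduced by Stützle and Hoos (see [11]).

**Procedure S-ACO.** Set $\tau_{kl}(1)=1/m$ on all arcs. In round $n=1,2,\dots$:

1. Let $s$ ants construct walks independently according to (3).
2. Select one of these walks, $x(n)$, by an arbitrary rule. If $n=1$, set $\hat x(1)=x(1)$.
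3. Compute sample estimates for $x(n)$ and for the stored walk $\hat x(n)$, each from $N_n$ new scenarios. Set $\hat x(n+1)=x(n)$ if $x(n)$ has the smaller estimate, and $\hat x(n+1)=\hat x(n)$ otherwise.
4. With $\hat x=\hat x(n+1)$, set on every arc

$$\tau_{kl}(n+1)=\max\left((1-\rho)\,\tau_{kl}(n)+\rho\,\frac{\mathbf 1\{(k,l)\in\hat x\}}{L(\hat x)},\ \tau_{\min}(n)\right). \tag{4}$$

*Comment.* In the pseudo-code of [6], the inequality of step 3 is printed in the opposite direction. We follow the analysis there, in which the smaller estimate wins, as minimization requires.

## 5 Convergence

The conditions are those of [6].

- **(i)** Problem (1) has exactly one optimal walk $x^*$.
- **(ii)** Each observation of a walk $x$ equals $F(x)$ plus a centered normal error whose variance depends only on $x$. Given everything that precedes a comparison, the errors in that comparison are independent and have these distributions.
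- **(iii)** $\eta_{kl}(u)>0$ whenever $(k,l)$ lies on $x^*$ and $u$ is the prefix of $x^*$ ending in $k$.
- **(iv)** $\tau_{\min}(n)=c_n/\log(n+1)$, where $c_n\to c\in(0,\infty)$.
- **(v)** $N_n\ge Cn$ for some $C>0$.

That the limit in (iv) is finite is implicit in [6], where $\tau_{\min}(n)\to0$ is used.

Write $L=L(x^*)$, and let $\tau^*_{kl}$ be $1/L$ on the arcs of $x^*$ and $0$ elsewhere. Let $\mathcal H_n$ be the history before the ants start in round $n$. Given $\mathcal H_n$, a fixed ant $\sigma$ traverses $x^*$ with probability

$$Q(n)=\prod_{(k,l)\in x^*}p_{kl}(n,u_k),$$

where $u_k$ is the prefix of $x^*$ ending in $k$. The unconditional probability is $P_\sigma(n)=\mathbb E(Q(n))$.

**Theorem 1** (Gutjahr [6]). *Under conditions (i)–(v), with probability one,*

$$\hat x(n)=x^*\quad\text{for all sufficiently large } n, \tag{5}$$

$$\tau_{kl}(n)\to\tau^*_{kl}\quad\text{for every arc }(k,l), \tag{6}$$

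$$Q(n)\to1. \tag{7}$$

*Moreover, $P_\sigma(n)\to1$.*

Thus the algorithm eventually keeps the optimum, and both the pheromone and the ants follow it.

The proof needs one lemma, which concerns a single round. Let $E_n$ be the event that $x^*$ *loses* in round $n$, that is, $x^*\in\{x(n),\hat x(n)\}$ but $\hat x(n+1)\ne x^*$. We use the following constants.

- Since the graph is finite, there are $\gamma,\Gamma>0$ such that the attractiveness values in (iii) are at least $\gamma$, and all attractiveness values are at most $\Gamma$.
- Since $S$ is finite, there are $\delta,v>0$ such that $F(x)\ge F(x^*)+\delta$ for all $x\ne x^*$, and all error variances are at most $v$.
- The number $M=\max(1,\sup_n\tau_{\min}(n))$ is finite by (iv). By induction in (4), all pheromone values lie in $[0,M]$.

**Lemma 1.** *Under (i)–(iv), there are $a,b>0$ such that, for all sufficiently large $n$,*

$$\operatorname{Prob}(x(n)=x^*\mid\mathcal H_n)\ \ge\ q_n:=\left(\frac b{\log n}\right)^{sL}
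\qquad\text{and}\qquad
\operatorname{Prob}(E_n)\le e^{-aN_n}.$$

*Proof.* For large $n$, every arc has $\tau_{kl}(n)\ge\tau_{\min}(n-1)\ge c/(2\log n)$. The denominator in (3) is at most $m\Gamma M$. Hence each of the $L$ factors of $Q(n)$ is at least $b/\log n$, where $b=\gamma c/(2m\Gamma M)$. With conditional probability $Q(n)^s\ge q_n$, all ants traverse $x^*$, and then $x(n)=x^*$ under any selection rule.

For the second bound, condition on everything that precedes the comparison. The event $E_n$ requires that $x^*$ is compared with some $y\ne x^*$, and that $Z\ge\delta$, where $Z$ is the error of the estimate for $x^*$ minus that for $y$. By (ii), $Z$ is centered normal with variance at most $2v/N_n$. Markov's inequality for $e^{\lambda Z}$, with $\lambda=\delta N_n/(2v)$, bounds the conditional probability of $Z\ge\delta$ by

$$\exp(-\lambda\delta+\lambda^2v/N_n)=\exp(-\delta^2N_n/(4v)).$$

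Take expectations and set $a=\delta^2/(4v)$. $\square$

**Proof of Theorem 1.** If $x^*$ is selected in one of the rounds $n,\dots,2n-1$ and does not lose in any round $j\ge n$, then $\hat x(j)=x^*$ for all $j\ge2n$. For large $n$, each of these $n$ rounds fails to select $x^*$ with probability at most $1-q_{2n}$, whatever happened before it. Therefore

$$\operatorname{Prob}\big(\hat x(j)\ne x^*\text{ for some }j\ge2n\big)\ \le\ (1-q_{2n})^n+\sum_{j\ge n}e^{-aN_j}. \tag{8}$$

The first term tends to zero because $nq_{2n}\to\infty$, and the second does so by (v). Failure of (5) implies the event on the left for every $n$, so it has probability zero.

Now fix a run in which (5) holds. Whenever $\hat x(n+1)=x^*$, the update (4) reads

$$\tau_{kl}(n+1)-\tau^*_{kl}=\max\big((1-\rho)(\tau_{kl}(n)-\tau^*_{kl}),\ \tau_{\min}(n)-\tau^*_{kl}\big).$$

Since $\tau^*_{kl}\ge0$, the distance $d_n=|\tau_{kl}(n)-\tau^*_{kl}|\le M$ then satisfies

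$$d_{n+1}\le\max\big((1-\rho)\,d_n,\ \tau_{\min}(n)\big). \tag{9}$$

As $\tau_{\min}(n)\to0$, we get $\limsup d_n\le(1-\rho)\limsup d_n$. Hence $d_n\to0$, which is (6).

Finally, let $(k,l)$ lie on $x^*$. By (6), the numerator of $p_{kl}(n,u_k)$ is eventually at least $\gamma/(2L)$. No other arc of $x^*$ leaves $k$, so all other terms in the denominator tend to zero. Each factor of $Q(n)$ therefore tends to one, which is (7). Bounded convergence gives $P_\sigma(n)\to1$. $\square$

**Remark 1.** The proof also gives a rate. Let $T$ be the first round from which the stored walk is always $x^*$. By (8), for large $n$,

$$\operatorname{Prob}(T>2n)\le\exp\left(-\frac{b^{sL}\,n}{(\log 2n)^{sL}}\right)+\frac{e^{-aCn}}{1-e^{-aC}}.$$

In particular, all moments of $T$ are finite.

**Remark 2.** The attractiveness values enter only through the bounds $\gamma$ and $\Gamma$. They may therefore be recomputed from a random scenario at the start of each round, as suggested in [6], provided that these bounds remain valid.

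## 6 Modifications

The proof of Theorem 1 is complete. We add that the same argument allows much smaller samples. Part (a) below parallels known sample-size conditions for random search (cf. [2], [9]).

**Theorem 2.** *Assume (i)–(iv).*

*(a) If $N_n/\log n\to\infty$, all assertions of Theorem 1 hold.*

*(b) If $N_n/\log\log n\to\infty$, then $\operatorname{Prob}(\hat x(n)=x^*)\to1$, the limits (6) and (7) hold in probability, and $P_\sigma(n)\to1$.*

*Proof.* (a) Condition (v) was used only to make the sum in (8) tend to zero. This remains true, since $e^{-aN_j}\le j^{-2}$ for large $j$.

(b) Let $w=\lceil(\log n)^{sL+1}\rceil$, and take $n$ large, so that in particular $n-2w\ge n/2$. Let $A_n$ be the event that $x^*$ is selected in one of the rounds $n-2w,\dots,n-w-1$ and loses in none of the rounds $n-2w,\dots,n-1$. For large $j$ we have $e^{-aN_j}\le(\log j)^{-sL-2}$. As in (8), it follows that

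$$1-\operatorname{Prob}(A_n)\le(1-q_n)^w+2w\,(\log(n/2))^{-sL-2}\to0.$$

On $A_n$, we have $\hat x(j)=x^*$ for $n-w\le j\le n$. Applying (9) $w$ times gives, on $A_n$ and for every arc,

$$d_n\le\max\Big((1-\rho)^wM,\ \sup_{j\ge n/2}\tau_{\min}(j)\Big)\to0.$$

This proves the assertions on the stored walk and the pheromone. As a function of the pheromone values, $Q(n)$ is continuous at $\tau^*$ and has the value one there. Hence $Q(n)\to1$ in probability, and $P_\sigma(n)\to1$ by boundedness. $\square$

**Remark 3.** In case (b), assertion (5) can fail. Take one ant and two walks $x^*,y$ of one arc each. Let the attractiveness values, the variances and $F(y)-F(x^*)$ all equal one, and let $N_n=\lceil\sqrt{\log(n+1)}\,\rceil$.

As in Lemma 1, for large $n$ the walk $y$ is selected with conditional probability at least $b/\log n$. It then beats a stored $x^*$ with the probability that a standard normal variable exceeds $t=\sqrt{N_n/2}$, which is at least

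$$(2\pi)^{-1/2}e^{-(t+1)^2/2}=n^{-o(1)}.$$

So, for large $n$, a stored $x^*$ is discarded with conditional probability at least $1/n$. Since $\prod_{j\ge n}(1-1/j)=0$, the event (5) has probability zero. Part (b) thus covers cases in which wrong comparisons never cease.

## 7 Conclusion

Under the conditions of [6], the convergence theorem for S-ACO follows from two one-round estimates, the union bound (8) and the contraction (9). The same steps give a tail bound for the time at which the stored solution settles, and they permit smaller samples. Since the constants depend on the problem instance, they do not yield a polynomial runtime guarantee. Whether the smaller samples are useful in practice is a question for computational experiments.
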